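\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{standassumption}{Standing Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\FF}{\mathbb F}
\newcommand{\mc}{\mathcal}
\newcommand{\op}{\operatorname}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\bA}{\mathbf A}
\newcommand{\bL}{\mathbf L}
\newcommand{\bb}{\mathbf b}
\newcommand{\one}{\mathbf 1}
\newcommand{\SOL}{\mathrm{SOL}}

\title{\LARGE\bf Distributed forward--backward seeking of stochastic generalized Nash equilibria with one sample and uncoordinated step sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

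\begin{document}
\maketitle

\begin{abstract}
We study the distributed preconditioned forward--backward algorithm for stochastic games with shared constraints. Franci and Grammatico proved that it converges almost surely under restricted cocoercivity if the batch size grows superlinearly. They conjectured that one sample per iteration suffices when the primal steps vanish and the dual steps stay constant.

We prove the conjecture for nonincreasing steps, in a theorem that also contains their result, and we disprove it for general Robbins--Monro steps. We then show that the agents need no common time scale. With one sample per iteration, each agent may choose its own step $c_i(k+k_i)^{-a_i}$ with its own exponent $a_i\in(1/2,1]$, and the iterates converge almost surely to the set of variational equilibria. Here the pseudogradient only has to be continuous, and variationally stable on the feasible set.
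\end{abstract}

\paragraph{Keywords.} Stochastic generalized Nash equilibrium problems, stochastic approximation, uncoordinated step sizes.

\section{Introduction}

In a generalized Nash equilibrium problem (GNEP), selfish agents are coupled through their costs and through constraints that they must meet together, such as the capacity of a market \cite{FK}. Its variational equilibria are those at which everybody pays the same price for the shared constraints. Yi and Pavel \cite{YP} showed that a preconditioned forward--backward (FB) splitting computes them over a network, with one gradient and one proximal step per agent and iteration.

In a stochastic GNEP (SGNEP) the costs are expectations, and their gradients have to be sampled. Franci and Grammatico \cite[Theorem 1]{FG} proved almost sure (a.s.) convergence of the preconditioned FB algorithm for restricted cocoercive pseudogradients, with constant steps and at least $c(k+k_0)^{1+a}$ samples at iteration $k$. With a single sample the primal step must vanish. The preconditioner then becomes unbounded, and the variable metric theory of \cite{CV} does not apply. Convergence in this regime was left as \cite[Conjecture 1]{FG}.

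Later work on SGNEPs covers merely monotone games and partial information, using variance reduction or inner loops \cite{FG2,Cui,FG3,HH,Tao}. Penalty methods with constant steps reach a neighborhood of an equilibrium \cite{YSS}. Growing batches can be avoided with other algorithms, such as the bias-corrected extragradient methods of \cite{Pethick}, which include a primal--dual version. There are also recent last-iterate results with fixed batches for monotone variational inequalities \cite{KA}, cocoercive games \cite{CTB} and convex programs \cite{Liu}. These methods run all the blocks of the decision variable on one schedule.

A common schedule is at odds with distributed operation. On product sets, the schemes in \cite{KNS,IJT,YNS} allow individual steps but restrict their differences or ratios, and \cite{CRMB} gives local results for different time scales. Steps that vanish at different rates are raised as an open question in the concluding remarks of the preprint \cite{DMSV}. We know of no global convergence result for such steps in the presence of shared constraints.

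We keep the algorithm of \cite{FG} and prove the following.
\begin{itemize}
\item Under restricted cocoercivity, with nonincreasing primal steps proportional to $\gamma_k$ and batch sizes $S_k$, the iterates converge a.s.\ to an equilibrium if $\sum\gamma_k=\infty$ and $\sum\gamma_k^2/S_k<\infty$. Constant $\gamma_k$ gives the theorem of \cite{FG}, and $S_k=1$ gives the conjecture (Section \ref{sec_one}).
\item With one sample per iteration, the iterates converge a.s.\ to the equilibrium set with no condition relating the steps of different agents. Cocoercivity is relaxed to variational stability on the feasible set. Lipschitz continuity and finite variance are not needed (Section \ref{sec_unc}).
\item Both series conditions are necessary, and the conjecture fails for nonmonotone steps. With uncoordinated steps, convergence to the equilibrium set cannot be improved to convergence to a point (Section \ref{sec_ex}).
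\end{itemize}

The shared constraints are the main difficulty. They give no a priori bound on the multiplier iterates. They also obstruct the usual separation of time scales: once the slow agents are frozen, the game of the fast agents may have no strictly feasible point, or no feasible point at all. We therefore do not separate the scales. We control the multipliers by testing the iteration against its own, possibly infeasible, past iterates. We then exclude excursions from the equilibrium set by a pigeonhole argument that works in all diagonal metrics at once.

Two ingredients are classical. Slater points are used to bound multipliers in \cite{NO,YNW}, and the pigeonhole lemma is a case of de Bruijn's extension of the Erd\H os--Szekeres theorem \cite{Kruskal}.

\section{Notation and preliminaries}

Standing Assumptions are in force everywhere. The other Assumptions apply only where they are cited.

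For a symmetric matrix $P\succeq0$ we write $\ip{x,y}_P=\ip{Px,y}$ and $\norm x_P^2=\ip{x,x}_P$. Inequalities between vectors are componentwise, $\one$ is a vector of ones, and $\op{col}$ stacks vectors. For a matrix $B$, $\norm B_1$ and $\norm B_\infty$ are the largest absolute column sum and row sum, and $B^\dagger$ is the pseudoinverse. For a proper, lower semicontinuous, convex $g$, $\partial g$ is the subdifferential and $\op{prox}_g=(\op{Id}+\partial g)^{-1}$. The indicator function $\iota_C$ equals $0$ on $C$ and $+\infty$ elsewhere. The projection onto the nonnegative orthant is $[\cdot]_+$, and $\mathrm N_+$ is the normal cone of that orthant. For any sequence, $\Delta a^k=a^{k+1}-a^k$.

\section{Stochastic generalized Nash equilibrium problems}\label{sec_game}
\subsection{Problem formulation}

Agent $i\in\mc I=\{1,\dots,N\}$ chooses $x_i\in\Omega_i\subseteq\RR^{n_i}$. Let $n=\sum_in_i$, $\Omega=\prod_i\Omega_i$ and $A=[A_1,\dots,A_N]\in\RR^{m\times n}$. The game is
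\begin{equation}\label{game}
\forall i\in\mc I:\qquad\min_{x_i\in\Omega_i}\ \EE[f_i(x_i,x_{-i},\xi)]+g_i(x_i)\quad\text{s.t.}\quad Ax\le b.
\end{equation}
We set $g(x)=\sum_ig_i(x_i)$ and $\mc X=\{x\in\Omega:Ax\le b\}$.

\begin{standassumption}[Costs]
Each $g_i$ is lower semicontinuous and convex, with nonempty compact domain $\Omega_i$. Each $\EE[f_i(\cdot,x_{-i},\xi)]$ is convex and differentiable, with gradient $\FF_i(x)=\EE[\nabla_{x_i}f_i(x,\xi)]$. The pseudogradient $\FF=\op{col}(\FF_1,\dots,\FF_N)$ is continuous on $\Omega$.
\end{standassumption}

\begin{standassumption}[Slater's condition]
There is $\hat x\in\Omega$ with $A\hat x<b$.
\end{standassumption}

For $x,y\in\Omega$ define
\[
\Gamma(x,y)=\ip{\FF(x),x-y}+g(x)-g(y).
\]
The set of variational equilibria (v-SGNE) of \eqref{game} is
\[
\SOL=\{x^*\in\mc X:\ \Gamma(x^*,y)\le0\text{ for all }y\in\mc X\}.
\]
We use two conditions on the game. The first is that of \cite{FG}. The second is the variational stability of \cite{MZ}, written for composite costs.

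\begin{assumption}[Restricted cocoercivity]\label{a_coco}
There is $\beta>0$ such that $\ip{\FF(x)-\FF(x^*),x-x^*}\ge\beta\norm{\FF(x)-\FF(x^*)}^2$ for all $x\in\Omega$ and $x^*\in\SOL$.
\end{assumption}

\begin{assumption}[Variational stability]\label{a_vs}
For all $x\in\mc X$ and $x^*\in\SOL$ we have $\Gamma(x,x^*)\ge0$, with equality only if $x\in\SOL$.
\end{assumption}

Assumption \ref{a_vs} says nothing about the points of $\Omega\setminus\mc X$, although the algorithm visits them.

\subsection{Stochastic preconditioned forward--backward algorithm}

Agent $i$ knows $A_i$ and $b_i$, where $\sum_ib_i=b$. It keeps a multiplier $\lambda_i$ and an auxiliary variable $z_i$, and exchanges them over a graph with weights $w_{ij}\ge0$, degrees $d_i=\sum_jw_{ij}$ and Laplacian $L$.

\begin{standassumption}[Graph]
The weights are symmetric and the graph is connected.
\end{standassumption}

\begin{algorithm}[ht]
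\caption{Stochastic preconditioned FB \cite{YP,FG} with varying primal steps}\label{alg}
Start from $x_i^0\in\Omega_i$, $z_i^0\in\RR^m$, $\lambda_i^0\in\RR^m_{\ge0}$. At iteration $k$, agent $i$ forms a sampled estimate $\hat F_i^k$ of $\FF_i(x^k)$ and computes
\begin{align*}
x_i^{k+1}&=\op{prox}_{\alpha_{i,k}g_i}\big(x_i^k-\alpha_{i,k}(\hat F_i^k+A_i^\top\lambda_i^k)\big),\\
z_i^{k+1}&=z_i^k-\nu_i\textstyle\sum_jw_{ij}(\lambda_i^k-\lambda_j^k),\\
\lambda_i^{k+1}&=\Big[\lambda_i^k+\sigma_i\big(A_i(2x_i^{k+1}-x_i^k)-b_i\big)\\
&\qquad+\sigma_i\textstyle\sum_jw_{ij}\big(2(z_i^{k+1}-z_j^{k+1})-(z_i^k-z_j^k)-(\lambda_i^k-\lambda_j^k)\big)\Big]_+.
\end{align*}
\end{algorithm}

The steps in Algorithm \ref{alg} are positive and deterministic. Let $\mc F_k$ be the $\sigma$-algebra generated by the samples drawn before iteration $k$, and let $\epsilon_k=\hat F^k-\FF(x^k)$.

\begin{standassumption}[Unbiased estimates]
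$\EE[\epsilon_k|\mc F_k]=0$ a.s.\ for every $k$.
\end{standassumption}

Let $\bA=\op{diag}(A_1,\dots,A_N)$, $\bL=L\otimes I_m$, $\bb=\op{col}(b_1,\dots,b_N)$ and $K=[\bA\ \ \bL]$. We write $u=(x,z)$ and $\omega=(u,\lambda)$ for the stacked variables. Let $P_k=\op{diag}(\alpha_{i,k}^{-1}I_{n_i})$, $\nu=\op{diag}(\nu_iI_m)$, $\sigma=\op{diag}(\sigma_iI_m)$ and
\[
\Phi_k=\begin{bmatrix}P_k&0&-\bA^\top\\0&\nu^{-1}&-\bL\\-\bA&-\bL&\sigma^{-1}\end{bmatrix},
\qquad\Psi_k=\Phi_k-\tfrac12\op{diag}(0,0,\bL).
\]
The optimality conditions of the three updates read
\begin{equation}\label{incl}
-\Phi_k\Delta\omega^k\in
\begin{bmatrix}\hat F^k+\partial g(x^{k+1})+\bA^\top\lambda^{k+1}\\ \bL\lambda^{k+1}\\ \bb-Ku^{k+1}+\bL\lambda^k+\mathrm N_+(\lambda^{k+1})\end{bmatrix}.
\end{equation}
This is the FB iteration of \cite[Section 7]{FG}. The sign of $A_i^\top\lambda_i^k$ and the scaling of the proximal step in Algorithm \ref{alg} are the ones that this operator form produces. The zeros of the underlying operator form the set $\mc Z$ of all $\omega^*=(x^*,z^*,\lambda^*)$ such that
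\[
-\FF(x^*)-\bA^\top\lambda^*\in\partial g(x^*),\qquad\bL\lambda^*=0,\qquad0\le\lambda^*\perp\bb-Ku^*\ge0.
\]

\begin{lemma}\label{l_sol}
(i) $\SOL$ is nonempty and compact, and it is the projection of $\mc Z$ onto the first block.
(ii) Assumption \ref{a_coco} implies Assumption \ref{a_vs}.
\end{lemma}
\begin{proof}See Appendix \ref{app_basic}.\end{proof}

\begin{assumption}[Monotone, bounded steps]\label{a_step}
Each sequence $(\alpha_{i,k})_k$ is nonincreasing, and $\Psi_0\succ0$.
\end{assumption}

By diagonal dominance, $\Psi_0\succ0$ follows from the local bounds
\begin{equation}\label{local}
\alpha_{i,0}^{-1}>\norm{A_i}_1,\qquad\nu_i^{-1}>2d_i,\qquad\sigma_i^{-1}>3d_i+\norm{A_i}_\infty.
\end{equation}
The next lemma holds on every sample path.

\begin{lemma}\label{l_basic}
Under Assumption \ref{a_step} there are $c,C>0$ such that, for every $k$:
\begin{enumerate}
\item[(i)] $\Phi_k\succeq\Psi_k\succeq c\op{diag}(P_k,I,I)$.
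\item[(ii)] If $v=(y,\zeta)\in\Omega\times\RR^{Nm}$, $\mu\ge0$, $\bL\mu=0$ and $\tilde\omega=(v,\mu)$, then
\begin{multline*}
\tfrac12\norm{\omega^{k+1}-\tilde\omega}_{\Phi_k}^2-\tfrac12\norm{\omega^k-\tilde\omega}_{\Phi_k}^2+\tfrac12\norm{\Delta\omega^k}_{\Psi_k}^2\\
\le\ip{\hat F^k,y-x^{k+1}}+g(y)-g(x^{k+1})+\ip{\lambda^{k+1},Kv-\bb}-\ip{\mu,Ku^{k+1}-\bb}.
\end{multline*}
\item[(iii)] $Ku^k-\bb\le\Delta q^k$, where $q^k=\sigma^{-1}\lambda^k-2Ku^k-\nu^{-1}z^k$.
\item[(iv)] If $\bar u=(\bar x,\bar z)$ is a convex combination of iterates and $K\bar u-\bb\le a\one$ with $a\ge0$, then $\norm{\bar z}\le C(1+a)$.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix \ref{app_basic}.\end{proof}

\section{Convergence analysis with one time scale}\label{sec_one}

We first let all primal steps decay at the same rate, or not at all.

\begin{assumption}[One time scale]\label{a_one}
For each $i$, the sequence $(\alpha_{1,k}/\alpha_{i,k})_k$ has bounded variation and a positive limit. Moreover,
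\[
\sum_k\alpha_{1,k}=\infty,\qquad\sum_k\alpha_{1,k}^2\,\EE[\norm{\epsilon_k}^2|\mc F_k]<\infty\quad\text{a.s.}
\]
\end{assumption}

\begin{theorem}\label{t_one}
Let Assumptions \ref{a_coco}, \ref{a_step} and \ref{a_one} hold, and let
\begin{equation}\label{beta}
\Psi_0\succ\tfrac1{2\beta}\op{diag}(I,0,0).
\end{equation}
Then the iterates $x^k$ of Algorithm \ref{alg} converge a.s.\ to a v-SGNE of \eqref{game}.
\end{theorem}
\begin{proof}See Appendix \ref{app_one}.\end{proof}

Condition \eqref{beta} holds if $1/(2\beta)$ is added to the right side of the first bound in \eqref{local}. It also follows from the step size bound of \cite{FG}, which gives $\Phi_0\succ\max\{1/(2\beta),\max_id_i\}I$, because $\bL\preceq2(\max_id_i)I$.

An average of $S_k$ fresh independent samples of bounded variance satisfies $\EE[\norm{\epsilon_k}^2|\mc F_k]=O(1/S_k)$. This gives the following.

\begin{corollary}\label{cor}
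Let Assumptions \ref{a_coco} and \ref{a_step} and condition \eqref{beta} hold, with $\alpha_{i,k}=c_i\gamma_k$. Let each agent average $S_k$ fresh independent samples whose variance is bounded on $\Omega$. If
\begin{equation}\label{series}
\sum_k\gamma_k=\infty\qquad\text{and}\qquad\sum_k\gamma_k^2/S_k<\infty,
\end{equation}
then $x^k$ converges a.s.\ to a v-SGNE.
\end{corollary}

The case $\gamma_k\equiv1$ contains \cite[Theorem 1]{FG}. The single-sample case of Theorem \ref{t_one} is \cite[Conjecture 1]{FG} for nonincreasing steps. Example \ref{ex_conj} shows that monotonicity cannot be omitted.

\section{Convergence analysis with uncoordinated step sizes}\label{sec_unc}

We now remove every link between the steps of different agents.

\begin{assumption}[Uncoordinated steps]\label{a_unc}
There are $p\in(1,2]$ and $\kappa>0$ such that $\EE[\norm{\epsilon_k}^p|\mc F_k]\le\kappa$ a.s.\ for all $k$, and each agent $i$ satisfies:
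\begin{enumerate}
\item[(a)] $\sum_k\alpha_{i,k}^p<\infty$;
\item[(b)] $\alpha_{i,k+1}^{-1}-\alpha_{i,k}^{-1}$ has a finite limit, possibly zero;
\item[(c)] $\sup_k\alpha_{i,k}/\alpha_{i,2k}<\infty$.
\end{enumerate}
\end{assumption}

Conditions (b) and (c) hold whenever $1/\alpha_{i,k}$ is concave in $k$. For instance, with one sample of bounded variance, agent $i$ may take
\[
\alpha_{i,k}=c_i(k+k_i)^{-a_i},\qquad c_i,k_i>0,\quad a_i\in(\tfrac12,1],
\]
subject only to its own bounds \eqref{local}. The assumption does not require the agents to be ordered by speed.

Let $\bar\alpha_k=\max_i\alpha_{i,k}$. The main estimate needs no monotonicity or stability of $\FF$.

\begin{proposition}\label{prop}
Let Assumptions \ref{a_step} and \ref{a_unc} hold, and let $g$ be continuous on $\Omega$. Then, a.s.,
\[
\bar\alpha_k\Big(\norm{\lambda^k}^2+\norm{z^k}^2+\min_{y\in\mc X}\norm{x^k-y}_{P_k}^2\Big)\to0.
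\]
\end{proposition}
\begin{proof}See Appendix \ref{app_unc}.\end{proof}

Since $\bar\alpha_kP_k\succeq I$, the iterates are asymptotically feasible. The estimate says more, because the weights of the slow agents in $\bar\alpha_kP_k$ may be unbounded. It leads to our main result.

\begin{theorem}\label{t_unc}
Let Assumptions \ref{a_vs}, \ref{a_step} and \ref{a_unc} hold, and let $g$ be continuous on $\Omega$. Then the iterates of Algorithm \ref{alg} satisfy
\[
\op{dist}(x^k,\SOL)\to0\quad\text{a.s.}
\]
In particular, if the v-SGNE is unique, then $x^k$ converges to it a.s.
\end{theorem}
\begin{proof}See Appendix \ref{app_unc}.\end{proof}

\begin{remark}
By Lemma \ref{l_sol}(ii), Theorem \ref{t_unc} covers restricted cocoercive games, and the agents need not know $\beta$. Continuity of $g$ on $\Omega$ is not assumed in \cite{FG} or in Theorem \ref{t_one}. It holds when each $g_i$ is $\iota_{\Omega_i}$ plus a finite convex function on $\RR^{n_i}$. Neither theorem claims that the multipliers converge.
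\end{remark}

\section{Counterexamples}\label{sec_ex}

All examples have two agents joined by an edge of weight one, with $g_i=\iota_{\Omega_i}$, $\nu_i=\sigma_i=1/5$ and $z^0=\lambda^0=0$. Except in Example \ref{ex_conj}, we take $A=0$ and $b_i=1$, so that $z^k=\lambda^k=0$ for all $k$.

\subsection{One time scale}

\begin{example}[Both conditions in \eqref{series} are necessary]
Let $\Omega_i=[-1,1]$, $f_i=(a+\xi_i)x_i$, $x^0=0$ and $\alpha_{i,k}=\gamma_k$. The pseudogradient is constant, hence cocoercive for every $\beta$.

If $\sum\gamma_k<\infty$, take $\xi=0$ and $0<a<1/\sum\gamma_k$. Then $x^k$ stays away from the only equilibrium $-\one$.

If $\sum\gamma_k^2/S_k=\infty$, take $a=0$ and $\xi_i$ standard normal. The partial sums of $\sum\gamma_k\epsilon_{k,1}$ are a.s.\ unbounded above and below. If $x_1^k$ had a limit greater than $-1$, the lower bound would eventually be inactive. Then $x_1^t\le x_1^s-\sum_{k=s}^{t-1}\gamma_k\epsilon_{k,1}$ for some $s$ and all $t>s$, which is impossible. A limit smaller than $1$ is excluded symmetrically.
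\end{example}

\begin{example}[The conjecture fails for nonmonotone steps]\label{ex_conj}
Let $\Omega_i=[-1,1]$, $f_i=(x_i-1)^2/2$, $A_i=1$, $b_i=0$ and $x_i^0=-1$, with exact gradients. The game is strongly monotone and $\SOL=\{0\}$. Common steps $\gamma_k\le1/10$ satisfy the step size bounds of \cite{FG}. By symmetry $z^k=0$, and both agents follow
\[
x^+=\op{proj}_{[-1,1]}\big(x+\gamma(1-x-\lambda)\big),\qquad\lambda^+=\big[\lambda+(2x^+-x)/5\big]_+.
\]
We define the steps in cycles. Cycle $j\ge1$ starts at $x=-1$, uses $h=2^{-j}/5$, and has four phases.
\begin{enumerate}
\item Take $\lceil10\lambda\rceil$ positive steps with sum at most $h$. Then $x\le-4/5$ throughout, so $\lambda$ falls by at least $1/10$ per iteration until it is $0$.
\item Take steps $h$ until $x>0$. While $x\le0$, induction gives $\lambda\le(x+1)/5$ and $4h/5\le x^+-x\le2h$. So this phase lasts between $2/(5h)$ and $2/h$ iterations.
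\item With zero steps, $\lambda$ would now grow by $x/5>0$ per iteration. By continuity, finitely many positive steps with sum at most $h$ lead to $\lambda\ge2+2/h$.
\item One step $h$ sends $x$ back to $-1$.
\end{enumerate}
The cycle adds at least $2/5$ to $\sum\gamma_k$ and at most $2h+3h^2$ to $\sum\gamma_k^2$. Hence $\sum\gamma_k=\infty$ and $\sum\gamma_k^2<\infty$, but $x^k=-\one$ infinitely often.
\end{example}

\subsection{Uncoordinated step sizes}

\begin{example}[Assumption \ref{a_unc}(b) cannot be dropped]
Let $\Omega=[-1,1]^2$ and $\FF(x)=B_ax$, where $B_a=\left[\begin{smallmatrix}a&1\\-1&a\end{smallmatrix}\right]$ and $a>0$. Let the errors be independent and standard normal. The game is strongly monotone and $\SOL=\{0\}$.

Split time into phases $j\ge0$ of length $\ell_j=4^j\ell_0$. In phase $j$ use the step matrix $\pi D_j/(2\ell_j)$, where $D_j=\op{diag}(\frac12,2)$ for even $j$ and $D_j=\op{diag}(2,\frac12)$ for odd $j$. Both step sequences are nonincreasing and of exact order $1/k$.

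Without noise and projection, phase $j$ has transition matrix $(I-\pi D_jB_a/(2\ell_j))^{\ell_j}$. Since $(D_jB_0)^2=-I$, this matrix tends to $-D_jB_0$ as $a\to0$ and $\ell_0\to\infty$, uniformly in $j$. Fix $a$ and $\ell_0$ so that the matrix of each even phase followed by an odd one is entrywise within $1/4$ of $\op{diag}(-4,-\frac14)$. These matrices preserve the cone $|x_2|\le|x_1|$ and multiply $|x_1|$ by at least $3$ on it. So the homogeneous recursion has an unbounded solution.

If $x^k\to0$, the projection is inactive from some $k_0$ on. Fix $k_0$ and all errors other than $\epsilon_{k_0}$. The values of $\epsilon_{k_0}$ for which the unprojected recursion from $x^{k_0}$ tends to $0$ lie in a proper affine subspace, which has probability zero. A union over $k_0$ gives $\mathbb P(x^k\to0)=0$.
\end{example}

\begin{example}[Convergence to a point can fail in Theorem \ref{t_unc}]
Let $\Omega=[0,1]^2$, $f_1=x_1^2/2$ and $f_2=x_2\varphi(x_1)$, where $\varphi(s)=\frac12s^2\sin(\log s)$ and $\varphi(0)=0$. Then $\SOL=\{0\}\times[0,1]$ and $\FF$ vanishes on it. Assumption \ref{a_coco} holds because $\ip{\FF(x),x-x^*}\ge x_1^2/2\ge\frac25\norm{\FF(x)}^2$.

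Use exact gradients, $x_1^0=1$, $\alpha_{1,k}=(k+1)^{-1}/10$ and $\alpha_{2,k}=(k+1)^{-3/5}/10$. Then $k^{1/10}x_1^k$ has a positive limit. So there are arbitrarily late intervals $[T,2T]$ on which $\sin(\log x_1^k)\ge\frac12$, and others on which it is at most $-\frac12$. On these intervals $\sum_k\alpha_{2,k}|\varphi(x_1^k)|$ is of order $T^{1/5}$. Hence $x_2^k$ takes each of the values $0$ and $1$ infinitely often.
\end{example}

\section{An open problem}

Our results do not cover a network in which some agents use constant steps with growing batches while others use vanishing steps. The proof of Proposition \ref{prop} averages over windows much longer than $\sqrt k$ and much shorter than $1/\bar\alpha_k$. Such windows exist for nonincreasing square-summable steps, but not when one step is constant. We do not know which conditions give convergence in this mixed regime.

\section{Conclusion}

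The preconditioned FB algorithm solves SGNEPs with one sample per iteration and constant dual steps. With nonincreasing steps on one time scale, it converges to a single equilibrium under restricted cocoercivity, and \eqref{series} is the exact trade-off between steps and batch sizes. With a separate time scale for each agent, it converges to the equilibrium set under variational stability.

\appendix

\section{Proofs of Section \ref{sec_game}}\label{app_basic}

The $N$ blocks of $Ku-\bb$ sum to $Ax-b$. For $y\in\Omega$ define $v(y)=(y,\bL^\dagger(\bb-\bA y))$. Since $I-\bL\bL^\dagger$ averages the blocks,
\begin{equation}\label{lift}
Kv(y)-\bb=\tfrac1N\one\otimes(Ay-b).
\end{equation}
Thus $Kv(y)\le\bb$ for $y\in\mc X$. For $\hat v=v(\hat x)$ there is $\delta>0$ with $K\hat v-\bb\le-\delta\one$, so
\begin{equation}\label{slater}
\ip{\lambda,K\hat v-\bb}\le-\delta\norm\lambda\qquad\text{for all }\lambda\ge0.
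\end{equation}

\begin{proof}[Proof of Lemma \ref{l_sol}]
(i) $\SOL$ is the fixed point set of the continuous self-map $x\mapsto\op{prox}_{g+\iota_{\mc X}}(x-\FF(x))$ of $\mc X$. It is compact, and nonempty by Brouwer's theorem.

A point $x^*\in\SOL$ minimizes $\ip{\FF(x^*),\cdot}+g$ subject to $Ax\le b$. By Slater's condition this program has a Lagrange multiplier $\bar\lambda\in\RR^m_{\ge0}$, and \eqref{lift} gives $(v(x^*),\one\otimes\bar\lambda)\in\mc Z$. Conversely, if $\omega^*\in\mc Z$, then $\lambda^*=\one\otimes\bar\lambda$ for some $\bar\lambda\ge0$. Summing blocks gives $Ax^*\le b$ and $\ip{\bar\lambda,Ax^*-b}=0$. Hence $\Gamma(x^*,y)\le\ip{\bar\lambda,A(y-x^*)}\le0$ for $y\in\mc X$.

(ii) For $x\in\mc X$ and $x^*\in\SOL$,
\[
\Gamma(x,x^*)=\ip{\FF(x)-\FF(x^*),x-x^*}-\Gamma(x^*,x)\ge\beta\norm{\FF(x)-\FF(x^*)}^2.
\]
If $\Gamma(x,x^*)=0$, then $\FF(x)=\FF(x^*)$. Therefore $\Gamma(x,y)=\Gamma(x,x^*)+\Gamma(x^*,y)\le0$ for all $y\in\mc X$.
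\end{proof}

\begin{proof}[Proof of Lemma \ref{l_basic}]
(i) Choose $c\in(0,1]$ for $k=0$, and use $\Psi_k=\Psi_0+\op{diag}(P_k-P_0,0,0)$ with $P_k\succeq P_0$.

(ii) Take the inner product of \eqref{incl} with $\omega^{k+1}-\tilde\omega$. The left side is
\[
\tfrac12\norm{\omega^k-\tilde\omega}_{\Phi_k}^2-\tfrac12\norm{\omega^{k+1}-\tilde\omega}_{\Phi_k}^2-\tfrac12\norm{\Delta\omega^k}_{\Phi_k}^2.
\]
By the definitions of $\partial g$ and $\mathrm N_+$, and since $\bL\mu=0$, the right side is at least
\[
\ip{\hat F^k,x^{k+1}-y}+g(x^{k+1})-g(y)-\ip{\lambda^{k+1},Kv-\bb}+\ip{\mu,Ku^{k+1}-\bb}+\ip{\bL\lambda^k,\lambda^{k+1}}.
\]
The last term is at least $-\frac14\norm{\Delta\lambda^k}_{\bL}^2$, which gives the claim.

(iii) Dropping the projection gives $\sigma^{-1}\Delta\lambda^k\ge Ku^k+2K\Delta u^k-\bb-\bL\lambda^k$, and $-\bL\lambda^k=\nu^{-1}\Delta z^k$.

(iv) The entries of $\bL\bar z$ are at most $a+C$ and sum to zero, so $\norm{\bL\bar z}\le C(1+a)$. The algorithm conserves $\sum_i\nu_i^{-1}z_i$. The claim follows because the linear map $z\mapsto(\bL z,\sum_i\nu_i^{-1}z_i)$ is injective.
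\end{proof}

\section{Auxiliary results on sequences}

\begin{lemma}[{\cite[Theorem 2.17]{Hall}, \cite{RS}}]\label{l_mart}
Let $p\in(1,2]$. Let $X_k$ be $\mc F_{k+1}$-measurable random vectors with $\EE[X_k|\mc F_k]=0$ and $\sum_k\EE[\norm{X_k}^p|\mc F_k]<\infty$ a.s. Then, a.s., $\sum_kX_k$ converges and $\sum_k\norm{X_k}^p<\infty$.
\end{lemma}

We also use Kronecker's lemma: if $a_k\downarrow0$ is positive and $\sum_ka_kX_k$ converges, then $a_k\sum_{j\le k}X_j\to0$. The last tool is classical \cite{Kruskal}, and we include its proof.

\begin{lemma}[Monotone triples]\label{l_triple}
Let $J=2^{2^n}+1$ and $\chi_1,\dots,\chi_J\in\RR^n$. There are $j_1<j_2<j_3$ such that $\ip{\chi_{j_3}-\chi_{j_2},\chi_{j_2}-\chi_{j_1}}_P\ge0$ for every diagonal $P\succeq0$.
\end{lemma}
\begin{proof}
Let $\mc O_j$ be the set of closed orthants that contain $\chi_j-\chi_l$ for some $l<j$. By the pigeonhole principle, $\mc O_{j_2}=\mc O_{j_3}$ for some $j_2<j_3$. An orthant containing $\chi_{j_3}-\chi_{j_2}$ then belongs to $\mc O_{j_2}$, so it also contains $\chi_{j_2}-\chi_{j_1}$ for some $j_1<j_2$.
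\end{proof}

Below we argue on a fixed sample path in an event of probability one. The letter $C$ denotes constants that may depend on the path and change from line to line, but do not depend on time indices.

\section{Proof of Theorem \ref{t_one}}\label{app_one}

\emph{Step 1: a rescaled energy.} Let $\gamma_k=\alpha_{1,k}$. For $\tilde\omega=(y,\zeta,\mu)$ as in Lemma \ref{l_basic}(ii), define
\[
U_k(\tilde\omega)=\tfrac{\gamma_k}2\norm{\omega^k-\tilde\omega}_{\Phi_k}^2,\qquad
\Gamma_k(y)=\ip{\FF(x^k),x^{k+1}-y}+g(x^{k+1})-g(y).
\]
By Lemma \ref{l_basic}(i) and Assumption \ref{a_one}, $\norm{x^k-y}^2\le CU_k(\tilde\omega)$. We have
\begin{equation}\label{split}
\gamma_k\Phi_k=\gamma_k\Phi_0+\op{diag}(B_k,0,0),\qquad B_k=\gamma_k(P_k-P_0).
\end{equation}
The first term is nonincreasing. The second has bounded variation and acts only on the bounded variable $x$. Hence
\[
U_{k+1}(\tilde\omega)\le\tfrac{\gamma_k}2\norm{\omega^{k+1}-\tilde\omega}_{\Phi_k}^2+C\norm{\Delta B_k}.
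\]
Choose $\beta'\in(0,\beta)$ for which \eqref{beta} still holds. As in Lemma \ref{l_basic}(i), there is $c_1>0$ with
\[
\tfrac12\norm{\Delta\omega^k}_{\Psi_k}^2\ge\tfrac1{4\beta'}\norm{\Delta x^k}^2+c_1\norm{\Delta x^k}_{P_k}^2+c_1\norm{\Delta\omega^k}^2.
\]
Young's inequality gives $-\ip{\epsilon_k,\Delta x^k}\le c_1\norm{\Delta x^k}_{P_k}^2+C\gamma_k\norm{\epsilon_k}^2$. Multiplying Lemma \ref{l_basic}(ii) by $\gamma_k$, we obtain
\begin{multline}\label{master}
U_{k+1}(\tilde\omega)+\gamma_k\big(c_1\norm{\Delta\omega^k}^2+\tfrac1{4\beta'}\norm{\Delta x^k}^2\big)\le U_k(\tilde\omega)+e_k(y)\\
+\gamma_k\big(-\Gamma_k(y)+\ip{\lambda^{k+1},Kv-\bb}-\ip{\mu,Ku^{k+1}-\bb}\big),
\end{multline}
where $e_k(y)=\gamma_k\ip{\epsilon_k,y-x^k}+C\gamma_k^2\norm{\epsilon_k}^2+C\norm{\Delta B_k}$. By Lemma \ref{l_mart}, the series $\sum\gamma_k\epsilon_k$, $\sum\gamma_k\ip{\epsilon_k,x^k}$ and $\sum\gamma_k^2\norm{\epsilon_k}^2$ converge a.s. On this event $\sum_ke_k(y)$ converges for all $y$ simultaneously.

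\emph{Step 2: convergence of the energy.} Let $\omega^*\in\mc Z$. Then $\ip{\lambda^*,Ku^{k+1}-\bb}=\ip{\bA^\top\lambda^*,x^{k+1}-x^*}$, and the subgradient inequality at $x^*$ gives
\begin{equation}\label{gap}
\Gamma_k(x^*)+\ip{\lambda^*,Ku^{k+1}-\bb}\ge\ip{\FF(x^k)-\FF(x^*),x^{k+1}-x^*}.
\end{equation}
By Assumption \ref{a_coco} and Young's inequality, the right side is at least
\[
(\beta-\beta')\norm{\FF(x^k)-\FF(x^*)}^2-\tfrac1{4\beta'}\norm{\Delta x^k}^2.
\]
Also $\ip{\lambda^{k+1},Ku^*-\bb}\le0$. So \eqref{master} shows that $U_k(\omega^*)-\sum_{j<k}e_j(x^*)$ is nonincreasing, and it is bounded below. It follows that $U_k(\omega^*)$ converges for every $\omega^*\in\mc Z$, and that
\[
\sum_k\gamma_kD_k<\infty,\qquad D_k:=\norm{\FF(x^k)-\FF(x^*)}^2+\norm{\Delta\omega^k}^2.
\]

\emph{Step 3: a bounded subsequence.} Fix $\omega^*\in\mc Z$ and write
\[
\op{av}_t(a_k)=\sum_{k<t}\gamma_ka_k\Big/\sum_{k<t}\gamma_k.
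\]
Since $\sum\gamma_k=\infty$, we have $\op{av}_t(D_k)\to0$, and hence $\op{av}_t(\sqrt{D_k})\to0$. Lemma \ref{l_basic}(iii) gives $Ku^{k+1}-\bb\le C\norm{\Delta\omega^k}\one$, so \eqref{gap} yields $\Gamma_k(x^*)\ge-C\sqrt{D_k}$. Summing \eqref{master} with $\tilde\omega=(u^*,0)$ gives $\limsup_t\op{av}_t(\Gamma_k(x^*))\le0$. Together these bounds imply $\op{av}_t(|\Gamma_k(x^*)|)\to0$.

Next sum \eqref{master} with $\tilde\omega=(\hat v,0)$. Since $\Gamma_k(\hat x)$ is bounded below, \eqref{slater} gives $\limsup_t\op{av}_t(\norm{\lambda^{k+1}})\le C_1<\infty$. Therefore
\[
\liminf_k\big(\norm{\lambda^{k+1}}+jD_k+j|\Gamma_k(x^*)|\big)\le C_1\qquad\text{for every }j\ge1.
\]
So there is a subsequence on which $\lambda^{k+1}$ is bounded, $D_k\to0$ and $\Gamma_k(x^*)\to0$. On it $z^k$ is bounded too, by Lemma \ref{l_basic}(iii) and (iv). Along a further subsequence, $\omega^k$ and $\omega^{k+1}$ tend to a point $\bar\omega$ with $K\bar u\le\bb$. Thus $\bar x\in\mc X$, and $\Gamma(\bar x,x^*)\le0$ by lower semicontinuity. By Lemma \ref{l_sol}(ii), $\bar x\in\SOL$.

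\emph{Step 4: conclusion.} If $\gamma_k\to0$, take any $\omega'\in\mc Z$ with first block $\bar x$. By \eqref{split}, $U_k(\omega')\to0$ along the subsequence.

Otherwise $\Phi_k$ is bounded and $\epsilon_k\to0$. Passing to the limit in \eqref{incl} gives $\bar\omega\in\mc Z$, and $U_k(\omega')\to0$ along the subsequence for $\omega'=\bar\omega$.

In both cases, Step 2 shows that the whole sequence $U_k(\omega')$ tends to $0$. Hence $x^k\to\bar x$.\qed

\section{Proofs of Proposition \ref{prop} and Theorem \ref{t_unc}}\label{app_unc}

Here Assumptions \ref{a_step} and \ref{a_unc} hold and $g$ is continuous on $\Omega$. So $\Gamma$ is bounded and uniformly continuous on $\Omega\times\Omega$. Moreover $0\preceq\Delta P_k\preceq CI$, and $P_k\preceq CkI$ for $k\ge1$. The sequence $\bar\alpha_k$ is nonincreasing and square-summable, so $\sqrt k\,\bar\alpha_k\to0$.

\subsection{A pathwise inequality}

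By Lemma \ref{l_basic}(i), Young's inequality and the boundedness of $\Omega$,
\[
-\ip{\hat F^k,\Delta x^k}-\tfrac12\norm{\Delta\omega^k}_{\Psi_k}^2\le C_2\min\{\bar\alpha_k\norm{\hat F^k}^2,\norm{\hat F^k}\}\le C_2\bar\alpha_k^{p-1}\norm{\hat F^k}^p.
\]
For $v=(y,\zeta)\in\Omega\times\RR^{Nm}$ define
\begin{gather*}
\rho_k(y)=-g(x^k)+\sum_{j<k}\big(\ip{\epsilon_j,y-x^j}+C_2\bar\alpha_j^{p-1}\norm{\hat F^j}^p\big),\\
H_k(v)=\tfrac12\norm{\omega^k-(v,0)}_{\Phi_k}^2,\qquad h_k(v)=H_k(v)-\rho_k(y).
\end{gather*}
Lemma \ref{l_basic}(ii) with $\mu=0$ then gives
\begin{equation}\label{onestep}
h_{k+1}(v)-h_k(v)\le-\Gamma(x^k,y)+\ip{\lambda^{k+1},Kv-\bb}+\tfrac12\norm{x^{k+1}-y}_{\Delta P_k}^2.
\end{equation}

By Lemma \ref{l_mart} and the boundedness of $\FF$, the series $\sum\bar\alpha_k\epsilon_k$, $\sum\bar\alpha_k\ip{\epsilon_k,x^k}$ and $\sum\bar\alpha_k^p\norm{\hat F^k}^p$ converge a.s. Fix such a path. Kronecker's lemma gives $\bar\alpha_k\max_{y\in\Omega}|\rho_k(y)|\to0$. Hence the nondecreasing integers
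\[
M_T=\Big\lceil\max_{k\le T,\ y\in\Omega}|\rho_k(y)|+T^{1/4}\bar\alpha_T^{-1/2}\Big\rceil
\]
satisfy
\begin{equation}\label{scales}
\sqrt T/M_T\to0,\qquad\bar\alpha_TM_T\to0,\qquad M_T/T\to0.
\end{equation}
Summing \eqref{onestep} gives, for all $s\le t$,
\begin{equation}\label{crude}
H_t(v)\le H_s(v)+\sum_{k=s+1}^t\ip{\lambda^k,Kv-\bb}+C(t-s)+2M_t.
\end{equation}
The constant does not depend on $v$, so $v$ may be chosen as a function of the whole path.

\subsection{Multipliers and feasibility}

In view of \eqref{scales}, the next lemma proves Proposition \ref{prop}.

\begin{lemma}\label{l_shadow}
There are points $y^T\in\mc X$ such that, for all $T\ge1$,
\[
\norm{\lambda^T}^2+\norm{z^T}^2+\norm{x^T-y^T}_{P_T}^2\le CM_T.
\]
\end{lemma}
\begin{proof}
Let $R_T=\max_{k\le T}(1+\norm{z^k}+\norm{\lambda^k})$. Inequality \eqref{crude} with $s=0$ and $v=\hat v$ gives $H_T(\hat v)\le CT$, so $R_T\le C\sqrt T$. It suffices to treat large $T$. Write $M=M_T$ and $R=R_T$, so that $R\le M\le T/2$. For $T-2M<r\le T$ define
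\[
E_r=\norm{x^T-x^r}_{P_T}^2+\norm{z^T-z^r}^2+\norm{\lambda^T}^2,\qquad\Lambda_r=\sum_{k=r}^T\norm{\lambda^k}.
\]

\emph{Step 1: test with the Slater point.} For $k\le T$ we have $|H_k(\hat v)-\frac12\norm{x^k-\hat x}_{P_k}^2|\le CR^2$. Since $P_r\preceq P_T\preceq CTI$ and $R\le C\sqrt T$,
\[
H_r(\hat v)-H_T(\hat v)\le\tfrac12\norm{x^r-\hat x}_{P_T}^2-\tfrac12\norm{x^T-\hat x}_{P_T}^2+CR^2\le C\sqrt T\big(\sqrt{E_r}+R\big).
\]
With \eqref{crude}, \eqref{slater} and $\norm{\lambda^r}\le R$, this gives
\begin{equation}\label{impulse}
\Lambda_r\le C\sqrt T\big(\sqrt{E_r}+R\big)+CM.
\end{equation}

\emph{Step 2: test with past iterates.} For $r\le s\le T$, apply \eqref{crude} on $[s,T]$ with $v=u^s$. We have $H_s(u^s)=\frac12\norm{\lambda^s}_{\sigma^{-1}}^2\le CR\norm{\lambda^s}$. By Lemma \ref{l_basic}(i) and (iii),
\[
\tfrac c2E_s\le CR\norm{\lambda^s}+\sum_{k=s+1}^T\ip{\lambda^k,\Delta q^s}+CM.
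\]
Sum over $s=r,\dots,T$. The double sum telescopes to $\sum_{k=r+1}^T\ip{\lambda^k,q^k-q^r}$, which is at most $CR\Lambda_r$. By \eqref{impulse},
\begin{equation}\label{virial}
\sum_{s=r}^TE_s\le CR\Lambda_r+CM^2\le C\sqrt T\big(R\sqrt{E_r}+R^2\big)+CM^2.
\end{equation}

\emph{Step 3: average over $r$.} Let $\theta_r=(r-T+2M)/(2M)\in(0,1]$ and $Z=\frac1M\sum_r\theta_r^2E_r$, where $r$ runs over $T-2M<r\le T$. Then $\sum_{r\le s}\theta_r\ge M\theta_s^2$, and $\sum_r\theta_r\sqrt{E_r}\le M\sqrt{2Z}$ by the Cauchy--Schwarz inequality. Multiply \eqref{virial} by $\theta_r/M^2$ and sum over $r$:
\[
Z\le C\frac{\sqrt T}M\big(R\sqrt Z+R^2\big)+CM.
\]
By \eqref{scales} and Young's inequality,
\begin{equation}\label{Z}
Z\le o(1)R^2+CM\qquad\text{as }T\to\infty.
\end{equation}

\emph{Step 4: bound $R$.} Let $\bar u=\frac1M\sum_{s=T-M}^{T-1}u^s$. Since $\theta_s\ge\frac12$ for these $s$, convexity gives
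\begin{equation}\label{jensen}
\norm{x^T-\bar x}_{P_T}^2+\norm{z^T-\bar z}^2+\norm{\lambda^T}^2\le4Z.
\end{equation}
By Lemma \ref{l_basic}(iii), $K\bar u-\bb\le(q^T-q^{T-M})/M\le C(R/M)\one$. So $\norm{\bar z}\le C$ by Lemma \ref{l_basic}(iv). Now \eqref{Z} and \eqref{jensen} show that, for all $T$ beyond some $T_0$,
\[
(1+\norm{z^T}+\norm{\lambda^T})^2\le\tfrac12R_T^2+CM_T.
\]
As $R_T$ and $M_T$ are nondecreasing, $R_T^2\le\max\{R_{T_0}^2,\frac12R_T^2+CM_T\}$. Hence $R^2\le CM$, and $Z\le CM$ by \eqref{Z}.

\emph{Step 5: restore feasibility.} Summing blocks gives $A\bar x-b\le C_3(R/M)\one$, while $A\hat x-b\le-\delta\one$. Let $\tau=C_3R/(\delta M)$, which tends to $0$. Then $y^T=(1-\tau)\bar x+\tau\hat x$ belongs to $\mc X$, and
\[
\norm{y^T-\bar x}_{P_T}^2\le C\tau^2T\le CR^2T/M^2\le CM.
\]
Together with \eqref{jensen}, this proves the lemma.
\end{proof}

\subsection{Descent in a frozen metric}

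\begin{lemma}\label{l_frozen}
The points $y^k$ of Lemma \ref{l_shadow} have the following properties.
\begin{enumerate}
\item[(i)] $\norm{x^t-y^s}_{P_t}^2\le C(t-s+M_t)$ for $1\le s\le t$.
\item[(ii)] For each $\eta>0$ there are $s_0$ and $C$ such that, if $s_0\le s\le t$, $y\in\mc X$ and $\Gamma(y^k,y)\ge\eta$ for all $s<k<t$, then
\[
\norm{x^t-y}_{P_s}^2+\eta\,s\log(t/s)\le\norm{x^s-y}_{P_s}^2+CM_t.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
By Lemma \ref{l_shadow}, both $H_k(v(y))$ and $h_k(v(y))$ equal $\frac12\norm{x^k-y}_{P_k}^2+O(M_k)$, uniformly in $y\in\mc X$. Since $Kv(y)\le\bb$, part (i) follows from \eqref{crude} with $v=v(y^s)$.

For (ii), Assumption \ref{a_unc}(b) implies that $\Delta P_k$ and $P_k/k$ have the same limit. Hence
\begin{equation}\label{slow}
G_k:=\Delta P_k-\frac{P_{k+1}}{k+1}\to0,\qquad\frac{P_{k+1}}{k+1}-\frac{P_k}k=\frac{G_k}k.
\end{equation}
Write $h_k=h_k(v(y))$. The $o(1)$ terms below tend to $0$ as $k\to\infty$, uniformly in $y$. By \eqref{slow} and \eqref{scales}, the last term of \eqref{onestep} is $h_{k+1}/(k+1)+o(1)$. Also $\norm{x^k-y^k}^2\le C\bar\alpha_kM_k\to0$, so $\Gamma(x^k,y)=\Gamma(y^k,y)+o(1)$. Dividing \eqref{onestep} by $k$ gives
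\[
\frac{h_{k+1}}{k+1}-\frac{h_k}k\le\frac{-\Gamma(y^k,y)+o(1)}k.
\]
Let $\ell=\sum_{k=s}^{t-1}1/k\ge\log(t/s)$. For large $s$, summation yields
\[
\frac{h_t}t-\frac{h_s}s\le-\frac{3\eta}4\,\ell+\frac Cs,
\]
where the last term accounts for $k=s$. For large $s$, \eqref{slow} also gives
\[
\frac{\norm{x^t-y}_{P_s}^2}{2s}\le\frac{\norm{x^t-y}_{P_t}^2}{2t}+\frac\eta4\,\ell.
\]
Combine the two bounds, substitute $h_k=\frac12\norm{x^k-y}_{P_k}^2+O(M_k)$, and multiply by $2s$.
\end{proof}

\subsection{Proof of Theorem \ref{t_unc}}

\emph{Step 1: levels.} Write $d(x)=\op{dist}(x,\SOL)$. For $\eta>0$, the function $\Gamma$ is positive on the compact set $\{x\in\mc X:d(x)\ge\eta\}\times\SOL$, by Assumption \ref{a_vs}. By uniform continuity, there is $\eta'\in(0,\eta)$ such that $\Gamma(x,y)\ge\eta'$ for all $x,y\in\mc X$ with $d(x)\ge\eta$ and $d(y)\le\eta'$.

Fix $\varepsilon>0$ and let $J$ be as in Lemma \ref{l_triple}. Iterating this construction gives $0<\eta_0<\dots<\eta_J=\varepsilon$ such that, for $x,y\in\mc X$ and $1\le j\le J$,
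\begin{equation}\label{levels}
d(x)\ge\eta_j,\quad d(y)\le\eta_{j-1}\quad\Longrightarrow\quad\Gamma(x,y)\ge\eta_0.
\end{equation}
We use Lemma \ref{l_frozen}(ii) with $\eta=\eta_0$.

\emph{Step 2: a recent visit to the lowest level.} Choose $C_0$ with $\norm{x-y}_{P_s}^2\le C_0s$ for all $x,y\in\Omega$ and $s\ge1$. Choose $Q>1$ with $\eta_0\log Q>C_0$. We claim that for every large $T$ there is $k\in[T/Q,T]$ with $d(y^k)\le\eta_1$.

If there is no such $k$, then Lemma \ref{l_frozen}(ii) applies with $y\in\SOL$, $s=\lceil T/Q\rceil$ and $t=T$. It gives $\eta_0\log(T/s)\le C_0+CM_T/s$. By \eqref{scales}, this is false for large $T$.

\emph{Step 3: last exits.} Let $T$ be large. From now on $C$ may depend on $\varepsilon$. By Assumption \ref{a_unc}(c),
\begin{equation}\label{doubling}
P_k\preceq P_T\preceq CP_k\qquad\text{for }T/Q\le k\le T.
\end{equation}
For $1\le j\le J$, let $s_j$ be the last $k\in[T/Q,T]$ with $d(y^k)\le\eta_j$. Then $s_1\le\dots\le s_J$. By \eqref{levels}, whenever $j<l$, Lemma \ref{l_frozen}(ii) applies with $y=y^{s_j}$ on every subinterval of $[s_l,T]$.

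Apply Lemma \ref{l_triple} to $x^{s_1},\dots,x^{s_J}$, and let $r=s_{j_1}$, $s=s_{j_2}$ and $t=s_{j_3}$. The matrix $P_s$ is diagonal, so $\ip{x^t-x^s,x^s-x^r}_{P_s}\ge0$. Therefore
\begin{align*}
\norm{x^t-y^r}_{P_s}^2-\norm{x^s-y^r}_{P_s}^2
&\ge\norm{x^t-x^s}_{P_s}^2+2\ip{x^t-x^s,x^r-y^r}_{P_s}\\
&\ge-\norm{x^r-y^r}_{P_s}^2\ge-CM_T,
\end{align*}
where the last inequality uses Lemma \ref{l_shadow} and \eqref{doubling}. Lemma \ref{l_frozen}(ii) with $y=y^r$ on $[s,t]$ now gives $s\log(t/s)\le CM_T$. Since $s\log(t/s)\ge s(t-s)/t\ge(t-s)/Q$, we obtain $t-s\le CM_T$.

\emph{Step 4: conclusion.} By Lemma \ref{l_frozen}(i), $\norm{x^t-y^s}_{P_t}^2\le CM_T$. Lemma \ref{l_frozen}(ii) with $y=y^s$ on $[t,T]$ then gives $\norm{x^T-y^s}_{P_t}^2\le CM_T$. By \eqref{doubling}, $\norm{x^T-y^s}^2\le C\bar\alpha_TM_T$. Since $d(y^s)\le\varepsilon$,
\[
d(x^T)\le\varepsilon+\sqrt{C\bar\alpha_TM_T}\qquad\text{for all large }T.
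\]
By \eqref{scales}, $\limsup_Td(x^T)\le\varepsilon$. As $\varepsilon$ was arbitrary, the theorem follows.\qed

\end{document}
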